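# Low Regret Forces a Kernel: General Lower Bounds for Bandits over Norm Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel bandits, the reward function lies in a ball of a Reproducing Kernel Hilbert Space (RKHS), and regret is governed by the maximum information gain $\gamma_T$. We study arbitrary bounded, convex, origin-symmetric classes on arbitrary domains, and prove that low regret by itself forces kernel structure. If the minimax regret is $O(T^{(1+\alpha)/2})$ with $\alpha<1/2$, then the class lies in an RKHS ball of a bounded kernel with $\gamma_T=\widetilde O(T^{\alpha/(1-\alpha)})$. Both the threshold $T^{3/4}$ and the exponent are optimal. Moreover, regret $\sqrt{DT}$ at a single horizon places the class uniformly within $O(\sqrt{D/T})$ of a linear model of dimension $O(D\min\{D,\log|\mathcal X|\})$. It follows that such a class has sublinear regret exactly when it is totally bounded, and has regret $\mathrm{poly}(d,\log T)\sqrt T$ exactly when it is approximately linear in polynomially many features. On finite domains, we also determine the minimax regret of every such class up to a factor $\sqrt{\log(|\mathcal X|T)}$.

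## 1 Introduction

In a structured bandit problem, a learner queries an unknown function from a known class, sees noisy values, and competes with the best action. The best understood classes are RKHS balls. On domains of polynomial size, their regret is at most $\sqrt{T\gamma_T}$ up to logarithms (Valko et al., 2013; Camilleri et al., 2021). Ma and Scarlett (2026) recently proved a matching lower bound for every non-constant continuous kernel. They also read their result backwards: an algorithm with low regret certifies that the kernel has small information gain.

That conclusion presupposes a kernel. Many classes are defined by a norm that does not come from an inner product, including Hölder and Besov balls, $\ell_1$-constrained models, and norm-bounded neural networks of unrestricted width. In supervised learning, this freedom is valuable. Two-layer networks can be learned from polynomially many samples, although no linear model of polynomial dimension approximates them (Barron, 1993). This suggests the following question: *Can a norm ball have low bandit regret without being contained in a kernel class of small information gain?*

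We show that it cannot. We run a good policy on pure noise, and use the distributions of its queries and of its recommendation to construct the kernel.

The paper makes four contributions:

- We prove that regret $\sqrt{DT}$ at one horizon yields a linear model with error $O(\sqrt{D/T})$. Its dimension is $O(D)$ for mean-square error and $O(D\min\{D,\log|\mathcal X|\})$ for uniform error. Lower bounds on linear approximation therefore become lower bounds on regret.
- We prove that regret $O(T^{(1+\alpha)/2})$ with $\alpha<1/2$ yields one bounded kernel, with $\gamma_T=\widetilde O(T^{\alpha/(1-\alpha)})$, whose RKHS contains the class exactly. The threshold and the exponent cannot be improved.
- We characterize sublinear and polynomial regret for norm balls, and derive a dichotomy for two-layer networks. For adversarial bandits, the structural results hold without convexity.
- We give bounds that match up to $\sqrt{\log(|\mathcal X|T)}$ for every norm ball on a finite domain.

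### 1.1 Setup

Let $\mathcal X$ be a nonempty measurable space. A *norm ball* is a nonempty convex set $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$ with $-\mathcal F=\mathcal F$. In round $t\in[T]$, a randomized adaptive policy chooses $x_t$ and observes $y_t=f(x_t)+\xi_t$. Here $f\in\mathcal F$ is unknown, and the $\xi_t$ are independent $N(0,\sigma^2)$ with $\sigma>0$. After round $T$, the policy recommends a point $\hat x$.

With $\Delta_f(x):=\sup f-f(x)$, the minimax cumulative and simple regrets are
$$R_T^*:=\inf_\pi\sup_{f\in\mathcal F}\mathbb E\sum_{t=1}^T\Delta_f(x_t),\qquad r_T^*:=\inf_\pi\sup_{f\in\mathcal F}\mathbb E\,\Delta_f(\hat x).$$
Recommending a uniformly chosen query shows that $r_T^*\le R_T^*/T$.

**Approximate Dimension.** Let $\dim_\epsilon(\mathcal F)$ be the least dimension of a linear space $W$ of bounded measurable functions such that every $f\in\mathcal F$ is within $\epsilon$ of $W$ in the supremum norm. For a probability measure $\mu$, define $\dim_\epsilon(\mathcal F;\mu)$ in the same way using the $L^2(\mu)$ norm. These are the inverse functions of the Kolmogorov widths.

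**Kernels and Information Gain.** For a positive semidefinite kernel $k$, write $\mathcal F_k(B):=\{f:\|f\|_k\le B\}$ and
$$\gamma_T:=\tfrac12\sup_{x_1,\dots,x_T}\log\det\big(I+B^2\sigma^{-2}[k(x_s,x_t)]_{s,t\le T}\big).$$
We use the standard fact that $\|f\|_k\le1$ if and only if $f\otimes f\preceq k$. Here $(f\otimes f)(x,y)=f(x)f(y)$, and $\preceq$ is the positive semidefinite order.

**Other Notation.** We write $\|\cdot\|_{q,\mu}$ for the $L^q(\mu)$ norm, and $\operatorname{osc}f:=\sup f-\inf f$. The positive constants $c,C$ may change between occurrences, and are absolute unless stated otherwise. For infinite $\mathcal X$, we set $\log|\mathcal X|=\infty$.

### 1.2 Related Work

**Lower Bounds for Function Spaces.** The closest work is Ma and Scarlett (2026), who obtain $\Omega(\sqrt{Td_T})$ for RKHS balls, where $d_T$ is the effective dimension. We follow them in comparing hard instances with the zero function. Their instances come from a $D$-optimal design, which requires an inner product. Singh (2021) treats Besov balls using explicit bump functions.

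**General Complexity Measures.** The eluder dimension (Russo and Van Roy, 2013) gives upper bounds for nonlinear classes, and Li et al. (2022) study how far it extends beyond generalized linear models. The decision-estimation coefficient (DEC) gives both upper and lower bounds (Foster et al., 2021, 2023). Learnability is characterized by fractional covers of near-optimal actions (Chen et al., 2024; Hanneke and Wang, 2025). The two inequalities in our Lemma 3 are versions of the DEC and fractional-cover arguments. Our contribution is to turn them into linear and kernel structure. We know of no earlier result that derives such structure from a regret bound.

**Approximation Theory.** For deterministic algorithms with exact values, optimization over a norm ball is as hard as uniform recovery (Novak, 1988). Krieg et al. (2025) bound the benefit of adaptivity and randomization with exact linear measurements. Schölpple and Steinwart (2023) study which classical function spaces embed in an RKHS. Our proofs use three known tools:

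- the passage from a modulus of continuity to a linear estimator (Donoho, 1994);
- the low-$M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986; Gordon, 1988);
- a separation argument from Hilbert space factorization (Pisier, 1986).

## 2 A Single Time Horizon

### 2.1 Statement of Results

**Theorem 1.** *Let $\mathcal F$ be a norm ball. Suppose that $r_T^*<\delta$ for some $T$, and put $D:=1+T\delta^2/\sigma^2$. Then:*

*(a) $\dim_{200\delta}(\mathcal F;\mu)\le CD$ for every probability measure $\mu$;*

*(b) $\dim_{200\delta}(\mathcal F)\le CD\min\{D,\log(2|\mathcal X|)\}$.*

**Corollary 2.** *Let $\mathcal F$ be a norm ball and $\epsilon>0$. Let $m$ be any of the quantities $\dim_\epsilon(\mathcal F;\mu)$, $\sqrt{\dim_\epsilon(\mathcal F)}$, or, for finite $\mathcal X$, $\dim_\epsilon(\mathcal F)/\log(2|\mathcal X|)$. If $m$ exceeds an absolute constant, then for every $T$,*
$$R_T^*\ge c\min\{\epsilon T,\ \sigma\sqrt{Tm}\}.$$

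### 2.2 Proofs

We first extract two norm inequalities from a good policy. By duality, each gives a linear operator that nearly fixes every member of $\mathcal F$. The first operator has small Hilbert–Schmidt norm, so it can nearly fix only a few directions. The second upgrades mean-square approximation to uniform approximation. The standard Lemmas 12 and 13 used below are in Appendix A.

**Lemma 3.** *Under the assumptions of Theorem 1, let $q:=\min\{16D,\,2+\log|\mathcal X|\}$. There are probability measures $\nu$ and $p$ such that every $f\in\mathcal F$ satisfies*
$$\|f\|_\infty\le4\delta+9\sqrt D\,\|f\|_{2,\nu},\tag{1}$$
$$\|f\|_\infty\le4\delta+6\,\|f\|_{q,p}.\tag{2}$$

*Proof.* Fix a policy whose expected simple regret is at most $\delta$ on all of $\mathcal F$. Let $P_f$ be the law of its history and recommendation under $f$. The chain rule gives
$$D_{\rm KL}(P_f\|P_g)\le\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E_f\big[(f(x_t)-g(x_t))^2\big].\tag{3}$$

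**Step 1: The queries.** Let $\nu$ be the law under $P_0$ of a uniformly chosen query. Suppose first that $\|f\|_{2,\nu}\le\sigma/(2\sqrt T)$. By (3) and Pinsker's inequality, both $P_f$ and $P_{-f}$ are within $1/4$ of $P_0$ in total variation. The nonnegative functions $\Delta_f$ and $\Delta_{-f}$ sum to $\operatorname{osc}f$. Hence
$$2\delta\ge\mathbb E_f\Delta_f(\hat x)+\mathbb E_{-f}\Delta_{-f}(\hat x)\ge\big(1-\tfrac14-\tfrac14\big)\operatorname{osc}f.$$
Any $f\in\mathcal F$ can be scaled down within $\mathcal F$ until this argument applies. Thus
$$\operatorname{osc}f\le4\delta\max\{1,\,2\sqrt T\|f\|_{2,\nu}/\sigma\}.$$
Since $\|f\|_\infty\le\operatorname{osc}f+\|f\|_{2,\nu}$, we obtain (1).

**Step 2: The recommendation.** If $q=2+\log|\mathcal X|$, the uniform distribution satisfies $\|f\|_\infty\le e\|f\|_{q,p}$. Otherwise $q=16D$, and we let $p$ be the law of $\hat x$ under $P_0$.

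It suffices to prove $\|f\|_\infty\le6\|f\|_{q,p}$ when $\|f\|_\infty\ge4\delta$. After scaling down and changing sign if needed, we may assume $\sup f=\|f\|_\infty=4\delta$. By Markov's inequality, the event $E=\{f(\hat x)\ge2\delta\}$ has $P_f(E)\ge1/2$. Data processing and (3) give
$$\tfrac12\log\frac1{P_0(E)}-\log2\le D_{\rm KL}(P_f\|P_0)\le8(D-1).$$
Therefore $P_0(E)\ge e^{-q}$, and $\|f\|_{q,p}\ge2\delta/e\ge\|f\|_\infty/6$. ∎

*Proof of Theorem 1.* Fix $\mu$ and replace $\nu$ by $(\nu+\mu)/2$. Then (1) holds with $a:=13\sqrt D$ in place of $9\sqrt D$. We first approximate a finite subset $\mathcal F_0\subseteq\mathcal F$. Let $\mathcal G:=\operatorname{conv}(\mathcal F_0\cup-\mathcal F_0)$.

**Step 1: Linearize on a finite domain.** Partition $\mathcal X$ into finitely many measurable cells on which every member of $\mathcal F_0$, and hence of $\mathcal G$, varies by at most $\delta/a$. Let $S$ contain one point from each cell, and move the masses of $\nu$ and $p$ to these points. On $S$, the two inequalities hold for $\mathcal G$ with $\epsilon:=5\delta$ in place of $4\delta$. We work on $S$ until Step 4.

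Let $H:=L^2(\nu)$. Apply Lemma 12 to evaluation at each $x\in S$, once for each inequality. This gives linear maps $\Psi:H\to\mathbb R^S$ and $\Lambda:\mathbb R^S\to\mathbb R^S$ such that
$$(\Psi h)(x)=\langle\psi_x,h\rangle_H,\qquad\|\psi_x\|_H\le a,\qquad\|\Lambda h\|_\infty\le6\|h\|_{q,p},$$
$$\|f-\Psi f\|_\infty\le\epsilon,\qquad\|f-\Lambda f\|_\infty\le\epsilon\qquad(f\in\mathcal G).$$

**Step 2: Approximate in mean square.** As an operator on $H$, the map $\Psi$ has squared Hilbert–Schmidt norm $\int\|\psi_x\|_H^2\,d\nu\le a^2$. At most $4a^2$ of its singular values exceed $1/2$. So $\Psi=\Psi_1+\Psi_2$ on $H$, with $\operatorname{rank}\Psi_1\le4a^2$ and $\|\Psi_2\|\le1/2$.

For $f\in\mathcal G$, we have $(I-\Psi_2)f=\Psi_1f+(f-\Psi f)$ in $H$. Since $\|(I-\Psi_2)^{-1}\|\le2$, it follows that
$$f=u+v,\qquad u\in U:=\operatorname{range}\big((I-\Psi_2)^{-1}\Psi_1\big),\qquad\|v\|_H\le2\epsilon.\tag{4}$$

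**Step 3: Approximate uniformly.** Define the seminorm $N(h):=\|\Lambda\Psi h\|_\infty$ on $H$. For a standard Gaussian vector $\zeta\in H$, each $(\Psi\zeta)(x)$ is centered Gaussian with variance at most $a^2$. Hence
$$\mathbb EN(\zeta)\le6\big(\mathbb E\|\Psi\zeta\|_{q,p}^q\big)^{1/q}\le6a\sqrt q.$$
Lemma 13 gives a subspace $V\subseteq H$ with $\dim V\le36a^2q+2$ such that each $v$ in (4) has some $v'\in V$ with $N(v-v')\le2\epsilon$. Then
$$\|f-\Lambda\Psi(u+v')\|_\infty\le\|f-\Lambda f\|_\infty+\|\Lambda(f-\Psi f)\|_\infty+N(v-v')\le9\epsilon.$$

**Step 4: Return to the whole class.** Extend the approximants to $\mathcal X$ as constants on the cells. By Step 3, $\mathcal F_0$ is within $46\delta$ of a space of dimension at most $CDq$ in the supremum norm. By Step 2 and $\mu\le2\nu$, it is within $\delta+2\sqrt2\,\epsilon\le46\delta$ of a space of dimension at most $CD$ in $L^2(\mu)$.

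Fix either norm, let $n$ be the corresponding dimension bound, and put $\rho:=46\delta$. If finitely many members of $\mathcal F$ are pairwise more than $3\rho$ apart, their approximants are more than $\rho$ apart and have norm at most $1+\rho$. A volume comparison bounds their number by $(3+2/\rho)^n$. Hence $\mathcal F$ has a finite $3\rho$-net. Taking this net as $\mathcal F_0$ places all of $\mathcal F$ within $4\rho\le200\delta$ of one space of dimension at most $n$. ∎

*Proof of Corollary 2.* Let $\delta:=c\min\{\epsilon,\sigma\sqrt{m/T}\}$ with $c\le1/200$. If $r_T^*<\delta$, Theorem 1 shows that $m$ is finite and $m\le C(1+c^2m)$. This is impossible when $Cc^2\le1/2$ and $m>2C$. ∎

## 3 Extension to All Horizons: A Single Kernel

### 3.1 Main Result

The model in Theorem 1 is misspecified and depends on $T$. A regret bound at every horizon removes both limitations.

**Theorem 4.** *Let $\mathcal F$ be a norm ball with $R_T^*\le AT^{(1+\alpha)/2}$ for all $T$, where $A\ge1$ and $0\le\alpha<1/2$. Then there are a kernel $k$ with $\sup_xk(x,x)\le1$ and a radius $B\le CA^2$ such that*
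$$\mathcal F\subseteq\mathcal F_k(B)\qquad\text{and}\qquad\gamma_T\le CA^4\,T^{\alpha/(1-\alpha)}\log^2(2AT)\quad\text{for all }T.$$
*Here $C$ depends only on $\alpha$ and $\sigma$. If $\mathcal X$ is a topological space and the members of $\mathcal F$ are continuous, then $k$ is continuous.*

The bounds do not depend on the size or geometry of the domain.

### 3.2 Proof

Theorem 1(a) gives different approximating spaces for different measures. The next lemma combines them into one kernel.

**Lemma 5.** *Let $0\le\beta<1$, and let $\mathcal G$ be a set of functions on $\mathcal X$ bounded by $\epsilon$. Suppose that, for every finitely supported probability measure $\mu$ and every integer $i\ge1$, the set $\mathcal G$ is within $2^{-i}\epsilon$ of a subspace of $L^2(\mu)$ of dimension at most $n4^{\beta i}$. Then $\mathcal G\subseteq\mathcal F_k(1)$ for a kernel with $\sup_xk(x,x)\le C_\beta n\epsilon^2$.*

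*Proof.* Fix a finite $S\subseteq\mathcal X$. Call a kernel on $S$ *admissible* if it dominates $g\otimes g$ for all $g\in\mathcal G$.

Let $\mu$ have full support on $S$. Let $V_i$ be the sum of the first $i$ approximating subspaces, with $V_0=\{0\}$. Let $P_i$ be the kernel of the orthogonal projection onto $V_i\ominus V_{i-1}$, so that $\int P_i(x,x)\,d\mu\le n4^{\beta i}$. The spaces $V_i$ stabilize, and their union contains $\mathcal G$. Thus each $g\in\mathcal G$ is the sum of its projections $g_i$, and $\|g_i\|_{2,\mu}\le2^{1-i}\epsilon$.

Put $Z:=\sum_{i\ge1}2^{-(1-\beta)i}$ and $t_i:=2^{-(1-\beta)i}/Z$. By Cauchy–Schwarz,
$$g\otimes g\preceq\sum_it_i^{-1}g_i\otimes g_i\preceq k_\mu:=\sum_it_i^{-1}4^{1-i}\epsilon^2P_i.$$
So $k_\mu$ is admissible, and $\int k_\mu(x,x)\,d\mu\le L:=4Z^2n\epsilon^2$.

The diagonals of admissible kernels form a convex set. Suppose it misses $\{z:\max_xz_x<3L\}$. Separation then gives a probability measure $\mu'$ on $S$ with $\int k(x,x)\,d\mu'\ge3L$ for every admissible $k$. This is contradicted by $k_\mu$, where $\mu$ is the average of $\mu'$ and the uniform measure.

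Hence each finite $S$ has an admissible kernel bounded by $3L$. Compactness of $[-3L,3L]^{\mathcal X\times\mathcal X}$ gives one kernel that is admissible on every finite $S$. ∎

*Proof of Theorem 4.* Constants in this proof may depend on $\alpha$ and $\sigma$. Put $\beta:=\alpha/(1-\alpha)<1$. For $\epsilon\in(0,1]$, take $\delta=\epsilon/200$ and $T=\lceil(2A/\delta)^{2+2\beta}\rceil$. Then $r_T^*<\delta$ and $D\le CA^4\epsilon^{-2\beta}$.

Set $n(\epsilon):=M\epsilon^{-2\beta}$, where $M=CA^4$ is large enough. By Lemma 3 and Theorem 1(a), there is a probability measure $\nu_\epsilon$ with
$$\|f\|_\infty\le\epsilon+\sqrt{n(\epsilon)}\,\|f\|_{2,\nu_\epsilon}\quad(f\in\mathcal F),\tag{5}$$
and
$$\dim_\epsilon(\mathcal F;\mu)\le n(\epsilon)\quad\text{for every }\mu.\tag{6}$$

**Step 1: Enclose the residuals.** Fix $j\ge1$, and write $\epsilon=2^{-j}$ and $\nu=\nu_\epsilon$. Lemma 12 and (5) give vectors $\psi_x\in L^2(\nu)$ with $\|\psi_x\|^2\le n(\epsilon)$ such that $(\Psi f)(x):=\langle\psi_x,f\rangle$ is within $\epsilon$ of $f(x)$ for all $f\in\mathcal F$. We check the hypothesis of Lemma 5 for $\mathcal G:=\{f-\Psi f:f\in\mathcal F\}$.

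Let $\mu$ be finitely supported and $\rho=2^{-i}\epsilon$. Apply (6) to $(\nu+\mu)/2$ at accuracy $\rho/3$. This writes $f=u+v$, where $u$ lies in a fixed space of dimension at most $n(\rho/3)$, and $v$ has norm at most $\rho/2$ in both $L^2(\nu)$ and $L^2(\mu)$.

The map $\Psi:L^2(\nu)\to L^2(\mu)$ has squared Hilbert–Schmidt norm at most $n(\epsilon)$. So $\Psi=\Psi_1+\Psi_2$ with $\operatorname{rank}\Psi_1\le n(\epsilon)$ and $\|\Psi_2\|\le1$. In $L^2(\mu)$,
$$f-\Psi f=(u-\Psi u-\Psi_1v)+(v-\Psi_2v).$$
The first term lies in a fixed space of dimension at most $n(\rho/3)+n(\epsilon)\le10n(\epsilon)4^{\beta i}$. The second has norm at most $\rho$. Lemma 5 therefore gives $\mathcal G\subseteq\mathcal F_{k'}(1)$ for a kernel with $k'(x,x)\le Cn(\epsilon)\epsilon^2$.

**Step 2: Build one kernel per scale.** Apply (6) to $\nu$ itself, writing $f=u+v$ with $u\in U$, $\dim U\le n(\epsilon)$ and $\|v\|_{2,\nu}\le\epsilon$. Then $f=\Psi u+\Psi v+(f-\Psi f)$. Define
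$$W_j:=\Psi U,\qquad k_j(x,y):=2\epsilon^2\langle\psi_x,\psi_y\rangle+2k'(x,y).$$
Since $(g+h)\otimes(g+h)\preceq2g\otimes g+2h\otimes h$, we obtain
$$\mathcal F\subseteq W_j+\mathcal F_{k_j}(1),\qquad\dim W_j\le M4^{\beta j},\qquad k_j(x,x)\le CM4^{-(1-\beta)j}.\tag{7}$$
Lemma 5, applied to $\mathcal F$ with $\epsilon=1$, also gives (7) for $j=0$ with $W_0=\{0\}$.

**Step 3: Intersect the scales.** On $\operatorname{span}\mathcal F$, define
$$|f|_j:=\inf_{w\in W_j}\|f-w\|_{k_j},\qquad\|f\|_*^2:=\sum_{j\ge0}c_j|f|_j^2,\qquad c_j:=\frac1{(j+1)(j+2)}.$$
Each $|\cdot|_j$ comes from a quotient of a Hilbert space, so $\|\cdot\|_*$ obeys the parallelogram law. By (7), $\|f\|_*\le1$ on $\mathcal F$. The term $j=0$ gives $|f(x)|^2\le CM\|f\|_*^2$.

Let $\phi(x)$ represent evaluation at $x$ in the Hilbert completion. Choose $B^2=CM$ with $\|\phi(x)\|_*\le B$ for all $x$, and set $k(x,y):=B^{-2}\langle\phi(x),\phi(y)\rangle_*$. Then $k(x,x)\le1$ and $\mathcal F\subseteq\mathcal F_k(B)$.

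**Step 4: Bound the information gain.** We split off a low-rank part, as in Janz et al. (2026). Fix $x_1,\dots,x_T$. Let $K$ and $K_j$ be the Gram matrices of $B^2k$ and $k_j$, and let $E:=\{(w(x_t))_{t\le T}:w\in W_j\}$. For $z\in E^\perp$,
$$z^\top Kz=\sup_{f\in\operatorname{span}\mathcal F,\ \|f\|_*\le1}\Big(\sum_tz_tf(x_t)\Big)^2\le c_j^{-1}z^\top K_jz,$$
because subtracting $w\in W_j$ from $f$ leaves the sum unchanged.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks $E$ and $E^\perp$, and bounding the second log-determinant by a trace, we get
$$\log\det(I+K/\sigma^2)\le M4^{\beta j}\log(1+TB^2/\sigma^2)+Cc_j^{-1}TM4^{-(1-\beta)j}.$$
Taking the least $j\ge1$ with $4^j\ge T$ gives the stated bound on $\gamma_T$.

Finally, the unit ball of $(\operatorname{span}\mathcal F,\|\cdot\|_*)$ is uniformly bounded. By (7), its uniform distance to $W_j$ tends to zero, so it is totally bounded. If its members are continuous, it is therefore equicontinuous. This makes $\phi$ and $k$ continuous. ∎

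## 4 Refinements and Comparisons

Proofs not given in this section are in Appendix B. We use the MOSS bound: with $K$ arms, $\sigma$-sub-Gaussian noise and gaps at most $2$, regret $39\sigma\sqrt{KT}+2K$ is achievable (Lattimore and Szepesvári, 2020, Theorem 9.1).

### 4.1 Can the Bounds be Improved?

**Proposition 6.** *Let $\sigma=1$, $0<\eta<1$ and $2\le K\le N\le2^K$, with $N$ a power of two. There are a norm ball and a horizon $T\le C_\eta K$ such that*
$$r_T^*<10\eta,\qquad\log|\mathcal X|\le C_\eta\log N,\qquad\dim_{1/4}(\mathcal F)\ge K\log N/\log6.$$

For fixed $\eta$, this class has $D=O(K)$. It requires dimension $\Omega(D\log|\mathcal X|)$, and $\Omega(D^2)$ when $N=2^K$. Both terms in Theorem 1(b) are thus optimal under its simple-regret hypothesis. Since $\eta$ is arbitrary, this remains true if $200$ is replaced by any larger constant.

**Proposition 7.** *For each $\alpha\in(0,1/2]$, there is a norm ball with $R_T^*=O(T^{(1+\alpha)/2})$ and the following property. If $\alpha=1/2$, it lies in no RKHS ball of a bounded kernel. If $\alpha<1/2$, every RKHS ball containing it has $\gamma_T=\Omega(T^{\alpha/(1-\alpha)})$.*

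*Proof.* Let $\mathcal X=\{1,2,\dots\}$, $s=(1-\alpha)/(2\alpha)$ and $\mathcal F=\{f:|f(i)|\le i^{-s}\text{ for all }i\}$. MOSS on the first $n=\lceil T^\alpha\rceil$ arms has regret at most $39\sigma\sqrt{nT}+2n+2Tn^{-s}$, which is of the required order.

Suppose $\mathcal F\subseteq\mathcal F_k(B)$. For any $n$, let $K$ be the Gram matrix of $B^2k$ on $[n]$. Then $K\succeq ff^\top$ for every $f=(\pm i^{-s})_{i\le n}$. So $K$ is invertible and $f^\top K^{-1}f\le1$. Averaging over signs gives
$$\sum_{i\le n}i^{-2s}(K^{-1})_{ii}\le1.$$
If $\alpha=1/2$, then $2s=1$. Since $(K^{-1})_{ii}\ge1/K_{ii}$ and the harmonic series diverges, $k$ is unbounded.

If $\alpha<1/2$, take $n=\lfloor T^{1/(2s)}\rfloor\le T$. Then $\operatorname{tr}K^{-1}\le T$, so at least $n/2$ eigenvalues of $K$ are at least $n/(2T)$. Querying each point of $[n]$ exactly $\lfloor T/n\rfloor$ times gives $\gamma_T\ge\frac n4\log\big(1+\frac1{4\sigma^2}\big)$. ∎

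### 4.2 Consequences

**Corollary 8.** *(a) A norm ball has $R_T^*=o(T)$ if and only if it is totally bounded in the supremum norm.*

*(b) Let $\sigma=1$ and let $(\mathcal F_d)_{d\ge1}$ be norm balls. Then $R_T^*(\mathcal F_d)\le\mathrm{poly}(d,\log T)\sqrt T$ for all $d,T$ if and only if $\dim_\epsilon(\mathcal F_d)\le\mathrm{poly}(d,\log(1/\epsilon))$ for all $d$ and $\epsilon\in(0,1)$.*

Next, let $\varphi:[-1,1]\to[-1,1]$ be continuous. Let $\mathcal N_d$ be the class of two-layer networks of any width on $\{\pm1\}^d$,
$$x\mapsto\sum_la_l\,\varphi(\langle w_l,x\rangle+b_l),\qquad\sum_l|a_l|\le1,\quad\|w_l\|_1+|b_l|\le1.$$

**Corollary 9.** *If $\varphi$ is not a polynomial of degree less than $j$, then there is $\eta>0$ such that, for all large $d$ and all $T$,*
$$R_T^*(\mathcal N_d)\ge c\min\Big\{\eta T,\ \sigma\sqrt{\tbinom djT}\Big\}.$$
*Consequently, regret $\mathrm{poly}(d)\,T^{1-a}$ is achievable for some $a>0$ if and only if $\varphi$ is a polynomial.*

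The lower bound of Dong et al. (2021) exploits the flat part of the ReLU. Corollary 9 also covers strictly increasing activations such as $\tanh$.

Both convexity and symmetry are needed in Theorem 1. Single $\tanh$ neurons form a symmetric class, and bounded concave Lipschitz functions on $[-1,1]^d$ form a convex class. Both have regret $\mathrm{poly}(d,\log T)\sqrt T$ (Filippi et al., 2010; Agarwal et al., 2011). Yet the proof of Corollary 9, with $\varphi=\tanh$ and $\varphi(u)=-|u|$, shows that neither has polynomial approximate dimension.

Against an adversary, convexity can be dropped. We use the convex-hull reduction of Foster et al. (2022).

**Corollary 10.** *Let $\mathcal G=-\mathcal G$ be any nonempty class of measurable functions into $[-1/2,1/2]$. An oblivious adversary chooses $f_1,\dots,f_T\in\mathcal G$, and the learner observes a $\pm1$ reward with mean $f_t(x_t)$. Then Corollary 2 and Theorem 4 hold for $\mathcal G$, with $\sigma^2=3/8$ and with $R_T^*$ the minimax regret against the best fixed action.*

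*Proof.* For $f\in\operatorname{conv}\mathcal G$, draw the $f_t$ independently with mean $f$. The learner then faces a stochastic problem with $\pm1$ rewards and mean function $f$, and its regret there is at most its adversarial guarantee. The divergence between rewards with means $u,v$ is at most $(u-v)^2/(1-v^2)\le\frac43(u-v)^2$. So (3) holds, and it is the only property of the noise used in Sections 2 and 3. ∎

### 4.3 Comparison with Upper Bounds

Corollary 2 need not be tight, because misspecification can be amplified during learning (Lattimore et al., 2020). On finite domains, a design problem gives a nearly exact answer. It is in the spirit of the constrained DEC (Foster et al., 2023) and of gap-weighted designs (Wagenmaker et al., 2021).

For $g\in\mathcal F$ and $\delta>0$, assign to each $x$ the *price* $w(x):=\delta+\Delta_g(x)$. For a design $m\in[0,\infty)^{\mathcal X}$, write $\|h\|_m^2:=\sum_xm(x)h(x)^2$. Call $m$ *sufficient* for $(g,\delta)$ if
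$$h\in\mathcal F,\ \|h\|_m\le1\quad\Longrightarrow\quad h(x)-h(y)\le w(x)+w(y)\ \text{ for all }x,y.$$
Define
$$\mathfrak d(\delta):=\sup_{g\in\mathcal F}\ \min_{m\text{ sufficient}}\ \delta\sum_xm(x)w(x),\qquad\mathfrak d_T:=\sup_{\delta>0}\min\{\mathfrak d(\delta),\,T\delta^2/\sigma^2\}.$$

**Theorem 11.** *For every norm ball on a finite domain and every $T$,*
$$\frac\sigma5\sqrt{T\mathfrak d_T}\ \le\ R_T^*\ \le\ C\sqrt{(1+\sigma^2)\,T\,\mathfrak d_T\log(2|\mathcal X|T)}+7.$$

**RKHS Balls.** Rescaling the construction of Ma and Scarlett (2026) gives a random $h\in\mathcal F_k(B)$ with $\max h=\sigma\sqrt{d_T/T}$ and $\mathbb Eh(x)^2\le\sigma^2/T$ for all $x$. Suppose $d_T\ge4$. For any design of total mass $T/\sigma^2$, some realization has $\|h\|_m\le1$ and hence $\operatorname{osc}h\ge\frac\sigma2\sqrt{d_T/T}$. Taking $g=0$ gives $\mathfrak d_T\ge d_T/16$, so Theorem 11 recovers their $\Omega(\sqrt{Td_T})$ bound.

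**Other Norm Balls.** In general, perturbing the zero function is not enough, because informative actions can be expensive. Appendix B.5 gives a norm ball with $Tr_T^*=\widetilde O(T^{3/4})$ but $R_T^*=\Omega(T^{5/6})$.

## 5 Conclusion

Among convex symmetric classes, low regret occurs only in the presence of kernel structure. A guarantee at one horizon yields a low-dimensional linear model. A regret exponent below $3/4$ yields a bounded kernel whose RKHS contains the class, with an optimal information-gain exponent. Our constructions are existential, and we do not claim that they can be computed efficiently. A factor $\sqrt{\log(|\mathcal X|T)}$ also remains between the bounds of Theorem 11.

## A Technical Lemmas

**Lemma 12.** *Let $\mathcal G$ be a convex symmetric subset of a real vector space with a seminorm $N$. Suppose that a linear functional $\ell$ satisfies $\ell\le\epsilon+N$ on $\mathcal G$. Then some linear functional $\lambda$ with $|\lambda|\le N$ satisfies $|\ell-\lambda|\le\epsilon$ on $\mathcal G$.*

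*Proof.* The set $\{\lambda:|\lambda|\le N\}$ is convex and compact under pointwise convergence. By Hahn–Banach, $N(g)=\max_\lambda\lambda(g)$. The minimax theorem gives
$$\min_\lambda\sup_{g\in\mathcal G}(\ell-\lambda)(g)=\sup_{g\in\mathcal G}\big(\ell(g)-N(g)\big)\le\epsilon.$$
Symmetry of $\mathcal G$ supplies the absolute value. ∎

When $N=a\|\cdot\|_{2,\nu}$, the Riesz theorem represents $\lambda$ by a vector of norm at most $a$.

**Lemma 13** (low-$M^*$ estimate). *Let $N$ be a seminorm on a finite-dimensional Hilbert space $H$, and let $L:=\mathbb EN(\zeta)$ for a standard Gaussian vector $\zeta$. There is a subspace $V$ with $\dim V\le L^2+2$ such that $\min_{v'\in V}N(v-v')\le\|v\|$ for all $v\in H$.*

*Proof.* Write $N(v)=\max_{y\in Q}\langle y,v\rangle$ with $Q$ compact, convex and symmetric. Let $Q_1$ be the set of unit vectors in $Q$. If $Q_1$ is empty, take $V=\{0\}$.

Otherwise, let $n=\lfloor L^2\rfloor+2$, and let $G:H\to\mathbb R^n$ be a standard Gaussian matrix. With $\zeta_n\sim N(0,I_n)$, the inequality of Gordon (1988) states that
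$$\mathbb E\min_{y\in Q_1}\|Gy\|\ge\mathbb E\|\zeta_n\|-\mathbb E\max_{y\in Q_1}\langle y,\zeta\rangle.$$
The right side is at least $\sqrt{n-1}-L>0$. So for some $G$, the null space misses $Q_1$, and $Q\cap\ker G$ lies in the unit ball. For $V=(\ker G)^\perp$, duality gives
$$\min_{v'\in V}N(v-v')=\max_{y\in Q\cap\ker G}\langle y,v\rangle\le\|v\|.\qquad∎$$

## B Omitted Proofs from Section 4

### B.1 Proof of Proposition 6

The policy finds a good block by estimating norms, an idea used by Maiti et al. (2026).

**Step 1: The class.** Let $s=\lceil\eta^{-2}\rceil$ and $U=\{z/\|z\|_2:z\in\mathbb Z^N,\ 1\le\|z\|_1\le s\}$. The parameters are $a_1,\dots,a_K\in\mathbb R^N$ with $\|a_i\|_1\le1$. Block $i$ has two kinds of actions:

- a *probe* for each row $v$ of an $N\times N$ Hadamard matrix, with reward $\eta\langle a_i,v\rangle$;
- a *target* for each $u\in U$, with reward $\langle a_i,u\rangle$.

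This is a norm ball, and $|U|\le(2N+1)^s$ gives the bound on $|\mathcal X|$.

Taking each $a_i$ to be a coordinate vector gives $N^K$ functions at pairwise distance at least $1$. Their $1/4$-approximants are $1/2$-separated in a ball of radius $5/4$. A volume comparison gives $N^K\le6^{\dim_{1/4}(\mathcal F)}$.

**Step 2: Choose a block.** To *pull* block $i$, query a uniformly random probe $\lceil4\eta^{-6}\rceil$ times. Divide the average by $\eta$, clip it to $[-1,1]$, and square it. Since $\mathbb Evv^\top=I$, the result has mean within $\eta^2$ of $\|a_i\|_2^2$.

Run MOSS for $\lceil CK\eta^{-4}\rceil$ pulls, and let $J$ be the block of a uniformly chosen pull. Then $\mathbb E[\max_i\|a_i\|_2^2-\|a_J\|_2^2]\le3\eta^2$, and hence $\mathbb E[\max_i\|a_i\|_2-\|a_J\|_2]\le2\eta$.

**Step 3: Choose a target.** Query $\lceil C\eta^{-6}\log N\rceil$ random probes of block $J$, and let $\tilde a$ be the average of the vectors $yv/\eta$. The sub-Gaussian maximal inequality gives $\mathbb E\|\tilde a-a_J\|_\infty\le\eta^2$.

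Let $\hat a$ be a point of the $\ell_1$ unit ball closest to $\tilde a$ in $\ell_\infty$. Since $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, we have $\mathbb E\|\hat a-a_J\|_2\le2\eta$. Round $s\hat a$ toward zero to get $z\in\mathbb Z^N$. The same norm inequality gives $\|\hat a-z/s\|_2\le\eta$.

Recommend $u=z/\|z\|_2$ in block $J$, or any target there if $z=0$. Then $\langle a_J,u\rangle\ge\|a_J\|_2-2\|a_J-z/s\|_2$. The best reward is at most $\eta+\max_i\|a_i\|_2$, so the expected simple regret is at most $9\eta$. The policy uses at most $C_\eta K$ queries, because $\log N\le K$. ∎

### B.2 Proof of Corollary 8

(a) If $R_T^*=o(T)$, Theorem 1(b) shows that $\dim_\epsilon(\mathcal F)<\infty$ for every $\epsilon$. Since $\mathcal F$ is bounded, it is totally bounded. Conversely, take a finite $\epsilon$-net of $\mathcal F$ and an $\epsilon$-maximizer of each net function. MOSS on these actions has regret at most $3\epsilon T+o(T)$.

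(b) Given the regret bound, some $T=\mathrm{poly}(d,1/\epsilon)$ and $\delta=\mathrm{poly}(d,\log T)/\sqrt T$ satisfy $r_T^*<\delta\le\epsilon/200$. Theorem 1(b) then gives the dimension bound.

Conversely, let $W$ have dimension $n$ and approximate $\mathcal F_d$ within $\epsilon=1/T$. The evaluation functionals lie in the unit ball of $W^*$, so they have a $1/T$-net of $K\le(3T)^n$ actions. Restricting to these actions costs $O(1)$ total regret. With $K$ actions, $n$ features and misspecification $\epsilon$, phased elimination has regret $O(\sqrt{nT\log(KT)}+\epsilon T\sqrt n\log T)$ (Lattimore et al., 2020). This gives the claim. ∎

### B.3 Proof of Corollary 9

By Fréchet's classical theorem, a continuous function whose $j$-th differences all vanish is a polynomial of degree less than $j$. So there are $b,h$ with $|b|+j|h|\le1$ such that, for uniform $x$ and every $S\subseteq[d]$ of size $j$,
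$$\eta:=\big|\mathbb E[f_S(x)\chi_S(x)]\big|>0,\qquad f_S(x):=\varphi\Big(b+h\sum_{i\in S}x_i\Big),\quad\chi_S(x):=\prod_{i\in S}x_i.$$
Indeed, this expectation is $2^{-j}$ times a $j$-th difference of $\varphi$ with step $2h$.

The degree-$j$ Fourier component of $f_S$ is $\pm\eta\chi_S$. Suppose that $W$ approximates every $f_S$ within $\eta/2$ in mean square. Let $P$ be the orthogonal projection onto the space of degree-$j$ components of members of $W$. Then $\|P\chi_S\|^2\ge3/4$ for all $S$, so $\dim W\ge\frac34\binom dj$. Corollary 2 gives the lower bound.

If $\varphi$ is not a polynomial, the regret at $T=d^j$ is thus linear in $T$ for every fixed $j$. This rules out $\mathrm{poly}(d)\,T^{1-a}$. If $\varphi$ is a polynomial, then $\mathcal N_d$ lies in a linear space of polynomial dimension, and the bound used in B.2 applies. ∎

### B.4 Proof of Theorem 11

By scaling $h$, sufficiency is equivalent to
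$$h(x)-h(y)\le(w(x)+w(y))\max\{1,\|h\|_m\}\qquad(h\in\mathcal F,\ x,y\in\mathcal X).\tag{8}$$
This condition is closed in $m$ and holds for $m\equiv\delta^{-2}$, so the minimum defining $\mathfrak d$ exists. For $\lambda\ge1$, if $m$ is sufficient for $(g/\lambda,\delta)$, then $m/\lambda^2$ is sufficient for $(g,\lambda\delta)$ with the same objective value. Hence $\mathfrak d$ is non-increasing.

**Step 1: Lower bound.** Fix a policy with worst-case regret $R$, a number $\delta>4R/T$, and $g\in\mathcal F$. Let $\sigma^2m(x)$ be the expected number of queries to $x$ under $g/2$. We claim that $m$ is sufficient for $(g,\delta)$.

If not, take a violating triple $h,x,y$, and put $f_\pm=(g\pm h)/2\in\mathcal F$. For every action $z$,
$$\Delta_{f_+}(z)+\Delta_{f_-}(z)\ge f_+(x)+f_-(y)-g(z)\ge\delta.$$
So the two cumulative regrets, each truncated at $T\delta$, sum to at least $T\delta$ on every history. By (3) and Pinsker's inequality, both $P_{f_\pm}$ are within $1/4$ of $P_{g/2}$ in total variation. Hence $2R\ge T\delta/2$, a contradiction.

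Since $\sigma^2\sum_xm(x)\Delta_g(x)\le2R$, we obtain
$$\mathfrak d(\delta)\le\delta(T\delta+2R)/\sigma^2\le\tfrac32T\delta^2/\sigma^2.$$
By monotonicity, $\mathfrak d_T$ obeys the same bound. Letting $\delta\downarrow4R/T$ gives $\mathfrak d_T\le24R^2/(\sigma^2T)$.

**Step 2: One phase of the policy.** Put $\lambda=16(1+\sigma^2)$ and $b=\lceil8\log(2|\mathcal X|T^2)\rceil$. A phase starts with an estimate $g\in\mathcal F$ and an accuracy $\epsilon$. Let $x_g$ maximize $g$. Let $m$ be an optimal sufficient design for $(g/120,\epsilon/120)$, whose prices are $w=(\Delta_g+\epsilon)/120$.

By (8) and Lemma 12, for each $x$ there is $\psi_x$ with $\|\psi_x\|_m\le2w(x)$ and
$$|h(x)-h(x_g)-\langle\psi_x,h\rangle_m|\le2w(x)\qquad(h\in\mathcal F).$$
Query each $z$ an independent $\mathrm{Poisson}(\lambda m(z))$ number of times, obtaining pairs $(z_i,y_i)$. The statistic $\lambda^{-1}\sum_i\psi_x(z_i)y_i$ has mean $\langle\psi_x,f\rangle_m$ and variance at most $w(x)^2/4$.

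Repeat this experiment $b$ times, and let $\hat e(x)$ be a median of the $b$ statistics. By the Chebyshev and Hoeffding inequalities, with probability at least $1-|\mathcal X|e^{-b/8}$,
$$|f(x)-f(x_g)-\hat e(x)|\le3w(x)\quad\text{for all }x.\tag{9}$$
Call the phase *successful* in this case. Choose any $g'\in\mathcal F$ that satisfies (9) in place of $f$, keeping $g$ if there is none. The next phase starts from $(g',\epsilon/2)$.

**Step 3: The invariant.** Start from $(g,\epsilon)=(0,2)$. While all phases succeed,
$$\Delta_f\le2\Delta_g+\epsilon\qquad\text{and}\qquad\Delta_g\le2\Delta_f+\epsilon.\tag{10}$$
This holds initially. After a successful phase, $g'-f$ is a constant plus a function $u$ with $|u|\le6w\le(\Delta_f+\epsilon)/10$. We have
$$\Delta_{g'}=\Delta_f-u+\max_z\big(u(z)-\Delta_f(z)\big),$$
and the maximum lies in $[-\epsilon/10,\epsilon/10]$. Thus $|\Delta_{g'}-\Delta_f|\le\Delta_f/10+\epsilon/5$, which gives (10) for $(g',\epsilon/2)$.

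**Step 4: Total regret.** Let $\epsilon_*=\max\{1/T,\,120\sqrt{b\lambda\mathfrak d_T/T}\}$. Run phases while $\epsilon>\epsilon_*$, then play $x_g$, stopping whenever the horizon is reached.

In each phase, $T(\epsilon/120)^2/\sigma^2>\mathfrak d_T$, so $\mathfrak d(\epsilon/120)\le\mathfrak d_T$. Under (10) we have $\Delta_f\le240w$, so the expected regret of the phase is at most
$$240\,b\lambda\sum_xm(x)w(x)\le\frac{2\cdot120^2\,b\lambda\,\mathfrak d_T}{\epsilon}\le\frac{2T\epsilon_*^2}{\epsilon}.$$
These terms sum to at most $4T\epsilon_*$, and the final action costs at most $T\epsilon_*$. There are at most $2T$ phases, so some phase fails with probability at most $1/T$, which adds at most $2$. The total, $5T\epsilon_*+2$, gives the upper bound. ∎

### B.5 Expensive Information

Let $\sigma=1$, $T\ge729$ and $\eta=T^{-1/4}$. Let $N\in[T,2T]$ be a power of two. For $\|a\|_1\le1$ and $|b|\le1/2$, give action $i\in[N]$ the reward $a_i$. Add a probe with reward $b+\eta\langle a,v\rangle$ for each Hadamard row $v$ and for its negative.

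For a uniformly random probe, $\mathbb E[yv]=\eta a$ and $\mathbb Ey=b$. Hence $T$ random probes estimate all rewards with expected uniform error $O(T^{-1/4}\sqrt{\log T})$. This gives $Tr_T^*=\widetilde O(T^{3/4})$.

Now let $g$ have parameters $(a,b)=(0,-1/2)$, and let $\delta=T^{-1/6}$. The functions with parameters $(3\delta e_i,0)$ show that a sufficient design, with total mass $m_0$ on the probes, must satisfy
$$9\delta^2\big(m(i)+\eta^2m_0\big)>1\quad\text{for all }i.$$
So either $m_0\ge1/(18\delta^2\eta^2)$, or $m(i)\ge1/(18\delta^2)$ for all $i$. Probes have price at least $1/2$, so both cases give $\mathfrak d(\delta)\ge T^{2/3}/36$. Since $T\delta^2=T^{2/3}$, Theorem 11 yields $R_T^*\ge T^{5/6}/30$.
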